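\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}

\title{How Many Features Can a Polynomial Probe Read?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under the linear representation hypothesis, a layer of $d$ neurons stores $m$ features, at most $k$ of them active, as a linear combination of feature directions. \citet{gkp} showed that reading every feature with a linear probe takes about $k^2$ neurons, while unrestricted decoders need only about $k$. We ask how far the quadratic bound can be improved when the probe is a polynomial of degree $p$.

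For $p\le\sqrt k$ and $m\ge k^3/\epsilon^2$, we prove that the number of neurons needed for error $\epsilon$ is
\[
\frac{k^2}{p\epsilon}+\frac{k^2}{(p\epsilon)^2},
\]
up to factors polylogarithmic in $m$. At fixed accuracy, degree $p$ therefore saves a factor of about $p$. The lower bound holds for every representation, with no restriction on the coefficients of the probes, and extends to $p\le k/3$. In particular, reaching the compressed sensing dimension requires degree nearly linear in $k$.

The upper bound removes interference with a single polynomial thresholding step. The lower bound rests on showing that a polynomial bounded on sparse vectors also grows slowly along dense directions. We further show that a probe that uses at most $k$ directions of activation space can always be replaced by a linear probe, and that for binary features constant degree can already lower the exponent of $k$.
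\end{abstract}

\section{Introduction}

Much of what is known about the internal states of language models comes from probes, which are simple functions that read a feature from a layer's activations \citep{alain}. The usual probe is linear. This choice reflects the linear representation hypothesis (LRH), according to which activations are sparse combinations of feature directions, possibly with many more features than neurons \citep{elhage}.

\citet{gkp} showed that storing features linearly and reading them linearly have different costs. If $k$ features can be active at once, about $k$ neurons retain all of the information, but linear probes need about $k^2$. They also showed that a bias and a monotone activation function do not help, and they raised the question of what more elaborate decoders can do.

Polynomials give a graded family of such decoders. They are used to probe and monitor language models \citep{oldfield,leekondor}, and they are the functions computed by stacks of bilinear layers \citep{pearce}. We study the following question.
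\begin{quote}
(*) Under the LRH, how many neurons are saved by reading features with polynomials of degree $p$?
\end{quote}
A dimension count suggests that the saving could be large. A quadratic probe is a linear probe on about $d^2$ products of activations, and $d^2$ reaches $k^2$ as soon as $d$ reaches $k$. We show that this count is misleading. No constant degree changes the exponent of $k$, and up to degree $\sqrt k$ the trade-off is $dp\approx k^2$.

\subsection{Mathematical Framework}

We work in the framework of \citet{gkp} and change only the class of probes. Logarithms are natural unless a base is shown. Implied constants are absolute unless a subscript indicates otherwise.

\paragraph{Activations and features.} Let $\Sigma_k$ be the set of vectors in $[-1,1]^m$ with at most $k$ non-zero entries. A \textbf{representation} is a matrix $A\in\RR^{d\times m}$ with columns $a_1,\dots,a_m$. An input with feature values $z\in\Sigma_k$ has \textbf{activations} $Az$.

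\paragraph{Polynomial accessibility.} A \textbf{probe} $g_i:\RR^d\to\RR$ \textbf{reads feature $i$ on $\Sigma_k$ with error $\epsilon$} if
\begin{equation}\label{eq:read}
|g_i(Az)-z_i|<\epsilon\qquad\text{for all }z\in\Sigma_k.
\end{equation}
For an integer $p\ge1$, let $d_p(m,k,\epsilon)$ be the least $d$ for which some representation admits real polynomials $g_1,\dots,g_m$ of total degree at most $p$ satisfying \eqref{eq:read}. The entries of $A$, the coefficients of the $g_i$, and the cost of evaluating them are all unrestricted. Because $\Sigma_k$ is symmetric, the constant term of an affine probe can be dropped. Hence $d_1$ is the dimension required for linear accessibility.

\subsection{Results}

\paragraph{Past Results: Linear and Unrestricted Probes.} With an unrestricted decoder, $d=O(k\log(m/k))$ suffices \citep{candestao,donoho}. For linear probes, the following is known.

\begin{theorem}[\citealp{gkp}]\label{thm:gkp}
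We have $d_1(m,k,\epsilon)=O(\epsilon^{-2}k^2\log m)$. If $m>5k^3/\epsilon^2$, then $d_1(m,k,\epsilon)=\Omega_\epsilon\big(\frac{k^2}{\log k}\log\frac mk\big)$.
\end{theorem}

Subsequent work has refined the theory of linear and thresholded linear probes, both for worst-case inputs and for random ones, on which about $k\log m$ neurons suffice \citep{ivanitskiy,vompa}. The survey of \citet{shi} organizes these results by decoder class. Low-degree polynomial estimators have also been studied in statistics \citep{schramm}, where the error is averaged over a specified random model. Here the input is worst-case, and the representation may be designed to suit the probe. We know of no earlier trade-off between degree and dimension in this setting.

\paragraph{Our Results: Polynomial Probes.} Our first result is a construction.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $k\ge2$, $m\ge2k$, $0<\epsilon\le\frac12$ and $1\le p\le\sqrt k$. Put
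\[
L=\left\lceil\frac{\log m}{\log(2\sqrt k/p)}\right\rceil,\qquad q=\max\{1,p/L\}.
\]
Then
\begin{equation}
d_p(m,k,\epsilon)=O\left(\frac{k^2\log m}{\min\{(q\epsilon)^2,\ q\epsilon\}}\right).
\end{equation}
\end{theorem}

We always have $L=O(\log m)$. If $m$ is polynomial in $k$ and $p\le k^{0.49}$, then $L$ is bounded. Our main result shows that no choice of representation and probes does much better.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $k$ exceed a sufficiently large absolute constant, and let $0<\epsilon\le\frac12$, $m\ge k^3/\epsilon^2$ and $1\le p\le k/3$. Put
\begin{equation}\label{eq:Gamma}
\Gamma=\min\{(p\epsilon)^2,\ p\epsilon+\epsilon^2\log^2k\}.
\end{equation}
Then
\begin{equation}
d_p(m,k,\epsilon)=\Omega\left(\frac{k^2}{\Gamma}\cdot\frac{\log m}{\log(k/\epsilon)}\right).
\end{equation}
\end{theorem}

The case $p=1$ recovers the lower bound in Theorem~\ref{thm:gkp}. Wherever both of our theorems apply, they agree up to factors polylogarithmic in $m$. The gap is a single logarithm when $\epsilon$ and $C>3$ are fixed, $k^3/\epsilon^2\le m\le k^C$, and $\log^2k\le p\le k^{0.49}$:
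\begin{equation}
\Omega_\epsilon\left(\frac{k^2}{p}\right)\ \le\ d_p(m,k,\epsilon)\ \le\ O_{\epsilon,C}\left(\frac{k^2\log k}{p}\right).
\end{equation}

\paragraph{Further results.} In Section~\ref{sec:narrow} we consider probes that apply an arbitrary function to $r<2k$ linear functionals of the activations. Such a probe can be replaced by a linear probe at sparsity $2k-r$, and the resulting dependence of $d$ on $2k-r$ is sharp. In Section~\ref{sec:binary} we consider binary features. For linear probes these are essentially as hard as real-valued features \citep{gkp}. For polynomial probes they are easier: if $m$ is polynomial in $k$, then constant degree and $d=k^{2-\Omega(1)}$ suffice.

\subsection{Intuition and Proof Techniques}

In this subsection we fix $\epsilon$ and ignore logarithms. For nearly orthogonal unit vectors, $|\ip{a_i}{a_j}|\approx1/\sqrt d$. The worst-case interference seen by the linear probe $\ip{a_i}{x}$ is then
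\[
R=k/\sqrt d.
\]
Linear probes work when $R$ is small. Our theorems say that removing interference of size $R>1$ costs degree $R^2$.

\paragraph{Upper bound sketch.} We estimate each other feature by $\ip{a_j}{x}$, set the small estimates to nearly zero, and subtract the interference predicted by the rest. Features of size $1/R$ can together cause constant error, so the thresholding function needs resolution $1/R$. It must also remain controlled on $[-R,R]$, where the estimates lie. A polynomial of degree about $R^2$ can do both.

\paragraph{Initial attempt at lower bound.} The gradient of a polynomial probe is a candidate linear probe. By Bernstein's inequality, differentiation increases the error by a factor of at most $p$. This gives $p\gtrsim R$, or $d\gtrsim k^2/p^2$, which says nothing new at $p=\sqrt k$. The argument accounts for the resolution $1/R$ but not for the range $R$. We must show that every probe pays for the range too, including probes that do not resemble thresholding.

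\paragraph{Lower bound sketch.} In dimension $d$, most feature directions $a_j$ are combinations of other feature directions with coefficients of $\ell_1$ norm about $\sqrt d$. We use this fact twice.

First, it lets us write $Ra_j=Av$, where $v$ has bounded entries and $\ell_1$ norm about $k$. The vector $v$ need not be sparse, so \eqref{eq:read} does not apply to it. However, there is a random \emph{complex} vector that is usually sparse and on which every polynomial has expected value equal to its value at $v$. This controls the probe along the line through $v$. We conclude that, in the direction $a_j$, the probe behaves like a polynomial of degree only $p/R$.

Second, we write $a_i$ as a combination of these slowly varying directions. We use the combination to build two distributions on sparse inputs, both with $z_i=0$, on which the probe's mean outputs differ by about $R/(p/R)$. The difference can be at most $2\epsilon$, so $p\gtrsim R^2$.

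\subsection{Contributions: Implications for the Linear Representation Hypothesis}

The gap between representation and accessibility found by \citet{gkp} persists for much richer probes. A layer of $d$ neurons supports sparsity about $\sqrt d$ for linear probes and, in the range we determine, about $\sqrt{pd}$ for probes of degree $p$. A stack of $\ell$ bilinear layers has degree at most $2^\ell$. Whatever its width, it therefore needs $\ell\ge(1-o(1))\log_2k$ layers to reach the compressed sensing dimension.

The proof also constrains individual representations. If all features can be read by low-degree probes, then a large subset of them has linear probes with small mutual interference (Proposition~\ref{prop:linear}).

\section{Upper Bound Proof}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}. The probe performs one residual correction of the kind used in iterative thresholding \citep{blumensath}. We first record what we need from a random representation.

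\begin{lemma}[Random Representations]\label{lem:random}
Let $m\ge2k$ and $0<R<\sqrt k$. There is $A\in\RR^{d\times m}$ with unit columns and $d=O(R^{-2}k^2\log m)$ such that:
\begin{enumerate}
\item[(i)] $|\ip{a_i}{a_j}|\le R/k$ for all $i\ne j$;
\item[(ii)] for every $z\in\Sigma_k$, there is a set $T\supseteq\supp z$ of size $2k$ such that $\xi=A^TAz-z$ satisfies $\norm{\xi_T}_2\le R$ and $|\xi_j|\le R/\sqrt k$ for $j\notin T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take independent uniform entries $\pm1/\sqrt d$. We use the standard restricted isometry bound \citep[Theorem 9.2]{foucart}: if $d\ge C\delta^{-2}t\log(em/t)$, then with probability at least $2/3$ we have $\|A_T^TA_T-I\|_{2\to2}\le\delta$ for all $|T|\le t$. Apply it with $(t,\delta)=(2,R/k)$ and with $(t,\delta)=(2k,R/\sqrt k)$. The first application gives (i).

For (ii), extend $\supp z$ to a set of size $k$, and form $T$ by adding the $k$ remaining indices with largest $|\xi_j|$. Then $\xi_T=(A_T^TA_T-I)z_T$ has norm at most $R$. For $j\notin T$, we get $k\xi_j^2\le\norm{\xi_T}_2^2\le R^2$.
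\end{proof}

Next we build a polynomial that is uniformly small but agrees with the identity to high order at zero.

\begin{lemma}\label{lem:psi}
Let $n\ge1$ be odd and let $L\ge2$ be an integer. There is a polynomial $\psi$ of degree at most $n(L-1)$ such that
\[
|\psi(y)|\le\frac2n\quad\text{for }|y|\le1,\qquad
|y-\psi(y)|\le\frac2n\,(n|y|)^L\quad\text{for }|y|\le\frac1n.
\]
\end{lemma}

\begin{proof}
Since $n$ is odd, $u(y)=\sin(n\arcsin y)$ is, up to sign, the Chebyshev polynomial of degree $n$. It satisfies $|u(y)|\le\min\{1,n|y|\}$ on $[-1,1]$.

The function $f(u)=\sin(\frac1n\arcsin u)=\sum_lf_lu^l$ solves $(1-u^2)f''-uf'+n^{-2}f=0$. Hence
\[
f_0=0,\qquad f_1=\frac1n,\qquad f_{l+2}=\frac{l^2-n^{-2}}{(l+1)(l+2)}\,f_l.
\]
All coefficients are therefore non-negative, and their sum is $f(1)=\sin\frac{\pi}{2n}\le\frac2n$.

Set $\psi(y)=\sum_{l<L}f_l\,u(y)^l$. The first bound is immediate. If $|y|\le\frac1n\le\sin\frac\pi{2n}$, then $f(u(y))=y$. Thus $|y-\psi(y)|\le\sum_{l\ge L}f_l|u(y)|^l\le\frac2n(n|y|)^L$.
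\end{proof}

\paragraph{Proof of Theorem~\ref{thm:upper}.} If $p<L$, then $q=1$ and the claim follows from Theorem~\ref{thm:gkp}. Otherwise let $n$ be the largest odd integer not exceeding $p/L$, so that $n\ge q/3$. Since $m>2\sqrt k$, we have $L\ge2$. Therefore
\begin{equation}\label{eq:n}
n\le\frac p2\le\frac{\sqrt k}2,\qquad \left(\frac n{\sqrt k}\right)^L\le\left(\frac p{2\sqrt k}\right)^L\le\frac1m.
\end{equation}
Take $A$ from Lemma~\ref{lem:random} with $R=\frac18\min\{n\epsilon,\sqrt{n\epsilon}\}$. Its dimension is as claimed. Take $\psi$ from Lemma~\ref{lem:psi}, let $\phi(y)=y-(1+R)\psi\big(\frac y{1+R}\big)$, and define
\begin{equation}\label{eq:probe}
g_i(x)=\ip{a_i}{x}-\sum_{j\ne i}\ip{a_i}{a_j}\,\phi(\ip{a_j}{x}).
\end{equation}
This polynomial has degree at most $p$. For $z\in\Sigma_k$, with $\xi$ and $T$ as in Lemma~\ref{lem:random},
\begin{equation}\label{eq:error}
|g_i(Az)-z_i|=\Big|\sum_{j\ne i}\ip{a_i}{a_j}\big(z_j-\phi(z_j+\xi_j)\big)\Big|
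\le\frac Rk\sum_{j=1}^m|z_j-\phi(z_j+\xi_j)|.
\end{equation}

For $j\in T$ we have $|z_j+\xi_j|\le1+R$, so the $j$-th term of the last sum is at most $|\xi_j|+2(1+R)/n$. For $j\notin T$ we have $z_j=0$ and $|\xi_j|/(1+R)\le1/\sqrt k\le1/n$, so the term is at most $2(1+R)/(nm)$ by \eqref{eq:n}. Using Cauchy--Schwarz and $n\le\sqrt k/2$, the sum is at most
\[
\sqrt{2k}\,R+\frac{(4k+2)(1+R)}n\le\frac{7k(1+R)}n.
\]
The error is thus at most $7(R+R^2)/n\le7(\frac18+\frac1{64})\epsilon<\epsilon$. \qed

\section{Lower Bound Proof}\label{sec:lower}

In this section we prove Theorem~\ref{thm:lower}. The main step extracts linear probes from polynomial ones and makes no assumption about the dimension.

\begin{proposition}[From Polynomial to Linear Probes]\label{prop:linear}
Let $k\ge3$, $m\ge11k$, $0<\epsilon\le\frac12$ and $1\le p\le k/3$, and define $\Gamma$ by \eqref{eq:Gamma}. Suppose that every feature of $A$ is read on $\Sigma_k$ with error $\epsilon$ by a polynomial of degree at most $p$. Then there are a set $W$ of $N=\lfloor m/(11k)\rfloor$ features and vectors $b_j\in\RR^d$, $j\in W$, such that
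\[
\ip{b_j}{a_j}=1,\qquad|\ip{b_j}{a_l}|<\frac{160\sqrt\Gamma}{k}\quad\text{for distinct }j,l\in W.
\]
\end{proposition}

Throughout the section we assume these hypotheses and write $s=\lfloor k/3\rfloor$. Then $p\le s$, $2s+1\le k$ and $s\ge k/5$.

\paragraph{Preliminary observations.} Averaging the probe $g_i$ over the value of its own feature gives another polynomial of degree at most $p$:
\[
H_i(x)=\frac12\int_{-1}^1g_i(x+ta_i)\,dt.
\]
Let $z\in\Sigma_{2s}$ have $z_i=0$. Then $z+te_i\in\Sigma_k$ for $|t|\le1$, so \eqref{eq:read} yields
\begin{align}
|H_i(Az)|&\le\epsilon,\label{eq:small}\\
\ip{\nabla H_i(Az)}{a_i}&=\tfrac12\big(g_i(Az+a_i)-g_i(Az-a_i)\big)\ge1-\epsilon\ge\tfrac12.\label{eq:slope}
\end{align}
Our plan is to use other features to imitate motion along $a_i$, until \eqref{eq:slope} conflicts with \eqref{eq:small}.

\paragraph{From sparse vectors to dense directions.} The next lemma supplies the factor missing from the gradient argument. Its first step is the classical Bernstein--Walsh bound for a cube \citep{siciak}. Averaging a polynomial over independent complex variables with prescribed moments is a device also used, for a different purpose, by \citet{oos}.

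\begin{lemma}\label{lem:dense}
Let $P$ be a real polynomial in $n$ variables of degree at most $p\le s$. Suppose $|P|\le1$ on all $s$-sparse vectors in $[-1,1]^n$. If $v\in\RR^n$ has $\norm v_\infty<1$ and $\norm v_1\le s/16$, then
\[
|P(\zeta v)|\le2e^{p|\zeta|}\qquad\text{for all }\zeta\in\CC.
\]
\end{lemma}

\begin{proof}
Put $\rho=|\zeta|$. We first bound $P(u)$ for $u\in\CC^n$ with $\norm u_\infty\le\rho$.

\emph{Sparse $u$.} Suppose $u$ is $s$-sparse. Write $u_l=\sin(\alpha_l+\ii\beta_l)$ with $\alpha_l,\beta_l$ real, taking $\alpha_l=\beta_l=0$ when $u_l=0$. Since $|u_l|^2=\sin^2\alpha_l+\sinh^2\beta_l$, we have $|\beta_l|\le\rho$. The function
\[
f(t)=P\big(\sin(\alpha_1+t\beta_1),\dots,\sin(\alpha_n+t\beta_n)\big)
\]
is a finite combination of exponentials $e^{\ii\omega t}$ with real $|\omega|\le p\rho$, and $|f|\le1$ on $\RR$. So $e^{\ii p\rho t}f(t)$ is analytic and bounded in the upper half-plane. By the Phragm\'en--Lindel\"of principle its modulus there is at most $1$. Taking $t=\ii$ gives
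\begin{equation}\label{eq:sparse}
|P(u)|\le e^{p\rho}.
\end{equation}

\emph{Arbitrary $u$.} Let $P_S$ collect the monomials of $P$ whose set of variables is exactly $S$. Then $P_S=0$ for $|S|>s$, because $p\le s$. By inclusion--exclusion, $P_S(u)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}P(u_T)$, where $u_T$ is $u$ with the entries outside $T$ set to zero. So \eqref{eq:sparse} gives $|P_S(u)|\le2^{|S|}e^{p\rho}$. Summing over $S\subseteq\supp u$,
\begin{equation}\label{eq:any}
|P(u)|\le3^{|\supp u|}e^{p\rho}.
\end{equation}

\emph{Sampling.} The Poisson kernel $(1-v_l^2)/|e^{\ii t}-v_l|^2$ is everywhere at least $\theta_l=\frac{1-|v_l|}{1+|v_l|}$. Let $X_1,\dots,X_n$ be independent. The variable $X_l$ equals $0$ with probability $\theta_l$, and the rest of its mass is placed on the points $e^{\ii t}$ according to
\[
\left(\frac{1-v_l^2}{|e^{\ii t}-v_l|^2}-\theta_l\right)\frac{dt}{2\pi},\qquad 0\le t<2\pi.
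\]
By the Poisson formula, $\EE X_l^r=v_l^r$ for every integer $r\ge0$. Independence then gives $P(\zeta v)=\EE P(\zeta X)$.

Let $K=|\supp X|$. Since $\Pr[X_l\ne0]=1-\theta_l\le2|v_l|$,
\[
\EE\big[3^K\mathbf 1_{K>s}\big]\le3^{-s}\,\EE\,9^K\le3^{-s}\prod_l(1+16|v_l|)\le(e/3)^s\le1.
\]
Apply \eqref{eq:sparse} to $\zeta X$ when $K\le s$, and \eqref{eq:any} when $K>s$. This gives $|P(\zeta v)|\le2e^{p\rho}$.
\end{proof}

\paragraph{Probes vary slowly along crowded features.} Fix $\lambda>0$, to be chosen at the end.

\begin{definition}
A \textbf{substitute} for feature $j$ is a vector $w\in\RR^m$ with $w_j=0$, $Aw=a_j$ and $\norm w_1\le\lambda$. A feature $j\in U\subseteq[m]$ is \textbf{crowded in $U$} if it has $2s$ substitutes whose supports are pairwise disjoint subsets of $U$. We write $U_1$ for the set of features crowded in $[m]$.
\end{definition}

\begin{lemma}\label{lem:slow}
Let $F=16p\lambda/s$. If $i\in[m]$, $j\in U_1$, and $z\in\Sigma_{s-1}$ has $z_i=0$, then
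\[
|H_i(Az+\zeta a_j)|\le2\epsilon\,e^{F|\zeta|}\qquad\text{for all }\zeta\in\CC.
\]
\end{lemma}

\begin{proof}
The set $S=\supp z\cup\{i\}$ has at most $s$ elements, so at least $s$ of the disjoint substitutes for $j$ avoid it. Let $v$ be the sum of $s$ such substitutes, divided by $16\lambda$. Then
\[
\norm v_\infty\le\frac1{16},\qquad\norm v_1\le\frac s{16},\qquad Av=\frac s{16\lambda}\,a_j.
\]
Consider $P(u)=H_i(Az+Au)/\epsilon$ as a polynomial in the coordinates outside $S$, with the coordinates in $S$ set to zero. By \eqref{eq:small}, it satisfies the hypothesis of Lemma~\ref{lem:dense}. Evaluating it at $(16\lambda\zeta/s)v$ proves the claim.
\end{proof}

\paragraph{Imitating motion along a feature.} We now express a derivative as the difference between two expectations. This is the standard duality between moment matching and polynomial approximation, as used for example by \citet{lepski}.

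\begin{lemma}\label{lem:moments}
For every integer $D\ge1$, there are random variables $\tau^+,\tau^-\in[-1,1]$ such that $\EE f(\tau^+)-\EE f(\tau^-)=f'(0)/D$ for all real polynomials $f$ of degree at most $D$.
\end{lemma}

\begin{proof}
We must show that the functional $f\mapsto f'(0)/D$ lies in the convex hull of the functionals $f\mapsto f(t)-f(t')$ with $t,t'\in[-1,1]$. This hull is compact. If the claim failed, separation would give an $f$ with $f'(0)>D(\max f-\min f)$, the extrema being over $[-1,1]$. Then $f-\min f$ would violate Bernstein's inequality, which states that $|Q'(0)|\le D\max_{[-1,1]}|Q|$ whenever $\deg Q\le D$.
\end{proof}

\begin{lemma}\label{lem:hybrid}
If some feature is crowded in $U_1$, then $(s/\lambda)^2\le900\,\Gamma$.
\end{lemma}

\begin{proof}
Let $i$ be such a feature, and let $w^1,\dots,w^s$ be substitutes for $i$ with disjoint supports in $U_1$. Take $\tau^\pm$ from Lemma~\ref{lem:moments} with
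\[
D=\min\big\{p,\ \lceil3F+\log_2(4k)\rceil\big\}.
\]

\emph{One feature.} Let $j\in U_1$, and let $z\in\Sigma_{s-1}$ have $z_i=0$. For either choice of sign, put $\varphi(t)=H_i(Az\pm ta_j)$. By Lemma~\ref{lem:slow} and Cauchy's estimate on the circle of radius $2$, the coefficient of $t^l$ in $\varphi$ has absolute value at most $2\epsilon e^{2F}2^{-l}$.

If $D=p$, then $\varphi$ has no terms of degree above $D$. Otherwise, since $e^2<8$, those terms contribute at most $2\epsilon e^{2F}2^{-D}\le\epsilon/(2k)$ on $[-1,1]$. In both cases,
\begin{equation}\label{eq:one}
\EE\varphi(\tau^+)-\EE\varphi(\tau^-)\ge\frac{\varphi'(0)}D-\frac\epsilon k.
\end{equation}

\emph{One substitute.} Define independent random vectors $Y_h^+,Y_h^-$ for $h\in[s]$ as follows. With probability $|w^h_j|/\lambda$, set $Y_h^\pm=\sgn(w^h_j)\,\tau^\pm e_j$, using a fresh copy of $\tau^\pm$. With the remaining probability $1-\|w^h\|_1/\lambda$, set $Y_h^\pm=0$. Sum \eqref{eq:one} with weights $|w_j^h|/\lambda$, and use $Aw^h=a_i$ and \eqref{eq:slope}. For every $z$ as above, this gives
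\begin{equation}\label{eq:step}
\EE H_i(Az+AY_h^+)-\EE H_i(Az+AY_h^-)\ge\frac{\ip{\nabla H_i(Az)}{Aw^h}}{\lambda D}-\frac\epsilon k\ge\frac1{2\lambda D}-\frac\epsilon k.
\end{equation}

\emph{All substitutes.} For $0\le h\le s$, let
\[
Z_h=Y_1^++\dots+Y_h^++Y_{h+1}^-+\dots+Y_s^-.
\]
The substitutes have disjoint supports that avoid $i$, so $Z_h$ lies in $\Sigma_s$ and has $i$-th coordinate zero. The common part $Z_h-Y_h^+=Z_{h-1}-Y_h^-$ lies in $\Sigma_{s-1}$ and is independent of $Y_h^\pm$. Condition on it, apply \eqref{eq:step}, and sum over $h$. By \eqref{eq:small},
\[
2\epsilon\ge\EE H_i(AZ_s)-\EE H_i(AZ_0)\ge\frac s{2\lambda D}-\epsilon.
\]

Writing $R=s/\lambda$, we have shown that $R\le6\epsilon D$. Since $D\le p$, we get $R^2\le36(p\epsilon)^2$. Also $D\le48p/R+\log_2(8k)\le48p/R+5\log k$, so
\[
R^2\le288\,p\epsilon+30\,\epsilon R\log k\le288\,p\epsilon+\tfrac12R^2+450\,\epsilon^2\log^2k.
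\]
Hence $R^2\le900(p\epsilon+\epsilon^2\log^2k)$ as well.
\end{proof}

\paragraph{Finding crowded features.} It remains to show that if Proposition~\ref{prop:linear} fails, then crowded features are plentiful.

\begin{lemma}\label{lem:crowded}
Suppose that every set of $N$ features contains a feature with a substitute supported in that set. If $|U|\ge16sN$, then more than half of the features in $U$ are crowded in $U$.
\end{lemma}

\begin{proof}
In any set $W$, fewer than $N$ features lack a substitute supported in $W$. Otherwise $N$ such features would form a set violating the hypothesis.

Choose $j\in U$ uniformly. Then choose disjoint sets $W_1,\dots,W_{4s}\subseteq U\setminus\{j\}$, each of size $4N-1$, uniformly. Call $h$ \emph{bad} if $j$ has no substitute supported in $W_h$. Given the set $W_h\cup\{j\}$, the feature $j$ is a uniform element of it. So $h$ is bad with probability less than $1/4$. By Markov's inequality, with probability more than $1/2$ there are fewer than $2s$ bad indices. In that event $j$ is crowded in $U$.
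\end{proof}

\paragraph{Proof of Proposition~\ref{prop:linear}.} Set $\lambda=s/(32\sqrt\Gamma)$, and suppose that the hypothesis of Lemma~\ref{lem:crowded} holds. Since $m\ge11kN\ge32sN$, the lemma applied to $[m]$ gives $|U_1|>16sN$. Applied to $U_1$, it gives a feature crowded in $U_1$. This contradicts Lemma~\ref{lem:hybrid}, because $(s/\lambda)^2=1024\,\Gamma$.

So there is a set $W$ of $N$ features, none of which has a substitute supported in $W$. For each $j\in W$, the vector $a_j$ lies outside the compact symmetric convex set
\[
\{Aw:\ \norm w_1\le\lambda,\ \supp w\subseteq W\setminus\{j\}\}.
\]
A separating vector $b_j$, scaled so that $\ip{b_j}{a_j}=1$, satisfies $|\ip{b_j}{a_l}|<1/\lambda\le160\sqrt\Gamma/k$ for all $l\in W\setminus\{j\}$. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}.} We finish with the rank bound on which \citet{gkp} also rely \citep[Theorem 9.3]{alon}. It states that if $1/\sqrt N<\delta<1/2$, then a real $N\times N$ matrix with unit diagonal and off-diagonal entries of absolute value at most $\delta$ has rank $\Omega\big(\frac{\log N}{\delta^2\log(1/\delta)}\big)$.

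The matrix $(\ip{b_j}{a_l})_{j,l\in W}$ from Proposition~\ref{prop:linear} has rank at most $d$. Put $\delta=160\sqrt\Gamma/k$. Since $\epsilon^2\le\Gamma\le2k$, we have $160\epsilon/k\le\delta<1/2$ for large $k$. Since $m\ge k^3/\epsilon^2$,
\[
N\ge\frac m{22k}\ge\max\left\{\frac{k^2}{22\epsilon^2},\ \frac{m^{2/3}}{22}\right\}.
\]
Thus $\delta>1/\sqrt N$, $\log N=\Omega(\log m)$ and $\log(1/\delta)\le\log(k/\epsilon)$. The rank bound now gives the theorem. \qed

\section{Probes that use few directions}\label{sec:narrow}

The probe \eqref{eq:probe} has a hidden unit for every feature. We now show that improving on linear probes requires many such units, whatever is computed from them. Say that a probe has \textbf{width $r$} if it has the form $\Phi(Mx)$, with $M\in\RR^{r\times d}$ and an arbitrary function $\Phi:\RR^r\to\RR$. This includes networks of any depth that see their input only through a first layer of $r$ neurons.

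\begin{proposition}\label{prop:narrow}
Let $1\le r<2k\le m$ and $0<\epsilon\le\frac12$, and put $t=2k-r$.
\begin{enumerate}
\item[(i)] In any representation, a feature that is read on $\Sigma_k$ with error $\epsilon$ by a probe of width $r$ is read on $\Sigma_t$ with error $2\epsilon$ by a linear probe.
\item[(ii)] There is a representation with $d=r-1+O(\epsilon^{-2}t^2\log m)$ in which every feature is read on $\Sigma_k$ with error $\epsilon$ by a probe of width $r$.
\end{enumerate}
\end{proposition}

Part (i) uses the rounding argument behind the Shapley--Folkman lemma \citep{starr}, followed by convex separation. A related convex criterion for affine probes appears in \citet{borobia}.

\begin{proof}
(i) Let $\Phi(Mx)$ read feature $i$, and let $Q=\{w:w_i=0,\ \norm w_\infty\le1,\ \norm w_1\le t\}$. We claim that $2\epsilon Ma_i\notin MAQ$.

Suppose otherwise. Choose $w\in Q$ with $MAw=2\epsilon Ma_i$ that has the fewest fractional coordinates, meaning those with $0<|w_j|<1$. If there were more than $r$ of them, the corresponding vectors $Ma_j\in\RR^r$ would be linearly dependent. We could then move $w$ along a dependency, in a direction that does not increase $\norm w_1$, until one of these coordinates reached $0$ or $\pm1$. So at most $r$ coordinates are fractional. If any is, then at most $t-1$ coordinates equal $\pm1$. In all cases $|\supp w|\le t+r-1=2k-1$.

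Split $w=w'+w''$ into parts with disjoint supports of sizes at most $k$ and $k-1$. The vectors $w'$ and $2\epsilon e_i-w''$ lie in $\Sigma_k$ and have the same image under $MA$. Their $i$-th coordinates differ by $2\epsilon$, contradicting \eqref{eq:read}. This proves the claim.

By separation there is $c\in\RR^r$ with $\ip c{Ma_i}=1$ and $|\ip c{MAw}|<2\epsilon$ for all $w\in Q$. Every $z\in\Sigma_t$ has $z-z_ie_i\in Q$, so $M^Tc$ is the required linear probe.

(ii) Let $V\in\RR^{(r-1)\times m}$ have $j$-th column $\gamma^j(1,j,\dots,j^{r-2})^T$, for a large $\gamma>1$. (For $r=1$, $V$ is empty.) Let $A'$ have unit columns with pairwise inner products at most $\epsilon/(2t+4)$ in absolute value. As in Lemma~\ref{lem:random}, $O(\epsilon^{-2}t^2\log m)$ rows suffice. Stack $V$ and $A'$ to form $A$. The probe for feature $i$ observes the $r$ numbers given by $Vz$ and $\ip{a_i'}{A'z}$. It returns $z_i'$ for any $z'\in\Sigma_k$ consistent with them.

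Let $w=z-z'$. Extend its support to a set of size $2k$, and let $J$ consist of the $r-1$ largest indices in that set. Solve $Vw=0$ for $(\gamma^jw_j)_{j\in J}$ by inverting a Vandermonde matrix. This gives $|w_j|\le C/\gamma$ for $j\in J$, where $C$ depends only on $m$ and $r$. For large $\gamma$, it follows that $\norm w_1\le2(t+1)+1$. Finally, $\ip{a_i'}{A'w}=0$ implies $|w_i|\le\epsilon\norm w_1/(2t+4)<\epsilon$.
\end{proof}

In particular, a probe of width at most $k$ can be replaced by a linear probe at the same sparsity. Together with Theorem~\ref{thm:gkp}, part (i) shows that for small fixed $\epsilon$ the nearly quadratic lower bound persists up to width $(2-\eta)k$, for any fixed $\eta>0$. The construction in (ii) is badly conditioned, and serves only to show that the quantity $2k-r$ is the right one.

\section{Binary features}\label{sec:binary}

The inputs built in Lemma~\ref{lem:hybrid} take values throughout $[-1,1]$. The next result shows that Theorem~\ref{thm:lower} would be false if feature values were restricted to $\{0,1\}$.

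\begin{theorem}\label{thm:binary}
Fix an integer $L\ge3$ and $\epsilon>0$. For all sufficiently large $k$ and all $2k\le m\le k^{L/2}$, there are a representation with
\[
d=O_{L,\epsilon}\big(k^{2-1/L}\log m\big)
\]
and polynomials $g_i$ of degree at most $2L-1$ such that $|g_i(Az)-z_i|<\epsilon$ for all $i$ and all $k$-sparse $z\in\{0,1\}^m$.
\end{theorem}

\begin{proof}
Let $\phi(y)$ be the multiple of $\int_0^yu^{L-1}(1-u)^{L-1}\,du$ with $\phi(1)=1$. It has degree $2L-1$, it fixes $0$ and $1$, and its first $L-1$ derivatives vanish at both points. So for some constant $C_L$,
\[
|\phi(b+y)-b|\le C_L|y|^L(1+|y|)^{L-1}\qquad\text{for }b\in\{0,1\},\ y\in\RR.
\]
Apply Lemma~\ref{lem:random} with $R=ck^{1/(2L)}$, where $0<c<1$ and $2^LC_Lc^{2L}<\epsilon$. For large $k$ we have $1\le R<\sqrt k$. Use the probes \eqref{eq:probe} with this $\phi$. By Lemma~\ref{lem:random}(ii), $1+|\xi_j|\le2R$ for all $j$, and
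\[
\sum_j|\xi_j|^L\le R^L+m(R/\sqrt k)^L\le2R^L.
\]
By \eqref{eq:error}, the error is at most $\frac Rk\cdot C_L\cdot2R^L(2R)^{L-1}=2^LC_Lc^{2L}<\epsilon$.
\end{proof}

For example, let $m=k^4$ and consider probes of degree $15$. Binary features then need only $O_\epsilon(k^{15/8}\log k)$ neurons, while real-valued features need $\Omega_\epsilon(k^2)$.

\section{Discussion}

Polynomial probes improve the quadratic bound for linear accessibility by a factor of about their degree. The lower bound shows that the two costs visible in a simple thresholding probe, its resolution and its range, are paid by every polynomial probe on every representation.

Several questions remain. Our bounds match only for $p\le\sqrt k$, which at fixed accuracy corresponds to dimensions above roughly $k^{3/2}$. Theorem~\ref{thm:lower} shows that $d=O(k\log m)$ requires degree $\Omega_\epsilon(k/\log k)$, but we do not know whether degree near $k$ suffices. The exact dependence on $\log m$ is also open. When $m$ is exponential in $k$, Theorem~\ref{thm:upper} gives no improvement over linear probes, while Theorem~\ref{thm:lower} leaves room for one. Finally, our lower bound concerns estimating the values of signed features. It does not cover features confined to $[0,1]$, or classification by the sign of a polynomial with no margin. Theorem~\ref{thm:binary} shows that a change of setting which is immaterial for linear probes can alter the exponent for polynomial ones.

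\end{document}
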